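# The Power and the Limits of Hardening in Max-SAT Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max-SAT framework of Larrosa, Heras and de Givry makes an upper bound $\top$ part of the instance. Its *hardening* rule declares a clause mandatory once falsifying it visibly costs $\top$. We determine how much this rule can shorten a proof of optimality when the other equivalences of the framework may be used in both directions.

We construct weighted Max-2-SAT instances on $n$ variables that have polynomial-length proofs with hardening. Without it, every proof by search and cost-preserving inference over the same variables needs $2^{n-o(n)}$ clauses in total. Conversely, $t\ge2$ hardening steps can always be replaced by a search tree with $O(2^{n-\Omega(n/\log t)})$ leaves. Instances with longer clauses show that this saving has the right order, for $\log t$ from about $2\log n$ up to $o(\sqrt n)$.

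We also show that the gain is lost on independent subproblems that share one upper bound. There are Max-2-SAT instances with proofs of length $O(n^2)$ such that $M$ disjoint copies need $\Omega(n^M)$ clauses, for each fixed $M$, even with hardening and clause learning. For every formula, a small proof for sufficiently many copies yields a small hardening-free certificate of almost the same bound per copy.

## 1 Introduction

Larrosa, Heras and de Givry [1] extended the simplification rules of SAT, the resolution rule, and the algorithms DPLL and DP to weighted Max-SAT. Their resolution rule, Max-RES, moves weight between clauses without changing the cost of any assignment. Its strength has been studied in [2,3,4,5].

One rule of [1] has no counterpart in SAT. If the subclauses of $C$ have total weight at least $\top$, then *hardening* makes $C$ mandatory. The proof systems of [2,3,4,5] omit this rule. It is nevertheless a basic step of solvers that combine branch and bound with clause learning [7], since a nogood that comes from the bound is justified in this way. We ask how far the rule can be pushed.

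Our first contribution is a nearly maximal separation. On explicit weighted Max-2-SAT instances, hardening reduces the size of an optimality proof from $2^{n-o(n)}$ to a polynomial (Theorem 11). The short proof uses the equivalences of [1] in both directions. The lower bound allows any cost-preserving inference over the original variables, real weights, and search, with clauses counted over all leaves. Thus the parallel with SAT fails at clause learning: in SAT a learned clause has a short resolution derivation, while in Max-SAT resolution may be unable to reproduce what learning achieves. We also bound the possible gain for all instances (Theorem 14), and show that the saving in the exponent has the right order (Proposition 15).

Our second contribution is a set of lower bounds for the whole framework, with hardening and learning included. On disjoint copies of an easy instance, proof sizes multiply (Theorem 16). On many copies of any instance, hardening gives almost no advantage (Theorem 18). One consequence is that the bounds $3^w$ and $9^w$ of [1], for induced width $w$, cannot be lowered below $2^w/w^{3/2}$ by any use of these rules.

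The closest earlier result is due to Göös et al. [5], who proved that Max-SAT resolution on soft clauses does not polynomially simulate ordinary resolution. This can be read as a speed-up from hardening at $\top=1$. That gap has the form $\exp(n^{\Omega(1)})$, and it vanishes if real weights and rounding of the final bound are allowed. Ours is $2^{n-o(n)}$, holds for binary clauses, and survives both extensions once the weights are scaled by $n$. Karlin, Mathieu and Nguyen [6] made a related observation for Knapsack: the Sherali–Adams hierarchy improves when the objective is turned into a constraint.

Product lower bounds on disjoint copies are known for branch-and-bound *trees* (see, for example, [8]). Bounds of the form $n^{\Omega(k)}$ are known for parameterized resolution, which does not move weights (see [9]). Our bounds allow both the reuse of clauses and the movement of weights. Among our tools, parity substitution and random restrictions are standard (see [4]). The covering argument of Lemma 10 elaborates a known property of the polynomial $1-\sum_i z_i$ [13]. Lemma 13 adapts the switching lemma [10,11,12].

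Section 2 fixes the proof systems. Section 3 proves the separation, and Section 4 shows how to eliminate hardening. Section 5 treats disjoint copies, and Section 6 lists open questions.

## 2 Preliminaries on Max-SAT

### 2.1 Formulas and rules

A clause is a set of literals on distinct variables, and $\Box$ is the empty clause. Let $[C](x)$ be $1$ if the assignment $x$ falsifies $C$, and $0$ otherwise. A *formula* $F$ is a finite set of weighted clauses $(C,w)$ with real $w\ge0$. Equal clauses are merged by adding their weights, clauses of weight $0$ are dropped, and $|F|$ is the number of clauses. The cost of $x$ is
$$F(x)=\sum_{(C,w)\in F}w\,[C](x).$$
To *refute* $(F,\top)$, where $\top>0$, is to show that $F(x)\ge\top$ for all $x$. A solver proves optimality by refuting $(F,\top)$ with $\top$ equal to the optimal cost.

For a partial assignment $\rho$, the formula $F[\rho]$ is obtained by deleting satisfied clauses and false literals. We write $D_\rho$ for the clause falsified exactly by the extensions of $\rho$. The *table* of a function $f\ge0$ on a set $Y$ of variables is the formula $\{(D_\alpha,f(\alpha))\}$, where $\alpha$ ranges over the assignments to $Y$. We write $\log$ for $\log_2$.

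**Definition 1.** A *refutation* of $(F,\top)$ maintains a soft formula $G$, initially $F$, and a set $H$ of hard clauses, initially empty. Each step applies one of the following rules, and may use any part of the weight of a clause.

- *Neighborhood:* replace $(x\vee A,w),(\bar x\vee A,w)$ by $(A,w)$, or conversely. The converse is called *splitting*.
- *Absorption:* if $A\in H$, delete or insert a soft clause $(A\vee B,w)$.
- *Hardening:* if the subclauses of $C$, including $C$ itself, have total weight at least $\top$ in $G$, add $C$ to $H$.

The refutation ends when $\Box\in H$. Its *length* is the number of steps.

These are equivalences of [1], and they simulate each Max-RES step in $O(n)$ steps. To resolve $x\vee A$ with $\bar x\vee B$, split them until $x\vee A\vee B$ and $\bar x\vee A\vee B$ appear, and merge these two. The remaining pieces are the compensation clauses. A hard premise is first copied into $G$ by absorption. In [1] a clause also becomes mandatory when its aggregated weight reaches $\top$, and we count this as hardening.

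**Example 2.** Take the clauses $(x_j,1)$ and $(\bar x_j\vee\bar x_k,1)$ on $r\ge3$ variables, with $\top=r-1$. Resolving $(x_j,1)$ with $(\bar x_j\vee\bar x_1,1)$ for every $j\ne1$ produces $(\bar x_1,r-1)$ and the compensation clauses $(x_j\vee x_1,1)$. Now $\bar x_1$ is hardened, and unit clause reduction returns every $(x_j,1)$ with $j\neq 1$. The weight that was spent on deriving $\bar x_1$ can therefore be spent again.

Any cost-preserving change on few variables is cheap.

**Lemma 3.** *Let $P$ and $P'$ be formulas on a set $Y$ of $k$ variables. Suppose they have equal cost on every assignment to $Y$ that satisfies the hard clauses over $Y$. Then a part $P$ of the soft formula can be replaced by $P'$ in at most $3^{k+1}$ steps, without hardening. If the costs agree everywhere, neighborhood steps suffice.*

**Proof.** Split the clauses of $P$ in order of increasing size until all of them mention every variable of $Y$. Each of the $3^k$ possible clauses is split at most once, and the result is the table of $P$. At most $2^k$ absorption steps turn it into the table of $P'$. Then reverse the splitting of $P'$. ∎

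### 2.2 Proofs without hardening

**Definition 4.** A *certificate* of $F\ge\beta$ is a formula $J$ such that $F(x)=\beta+J(x)$ for all $x$. Its size is $|J|$.

Certificates are also known as conical juntas or, with integer weights, as subcube sums [4]. Any cost-preserving derivation that ends with nonnegative weights and contains $(\Box,\beta)$ yields a certificate. This includes derivations with temporarily negative weights [3]. Throughout the paper, soft clauses that an algorithm discards through the pure literal rule or variable elimination are regarded as set aside, and are still counted.

**Remark 5.** Certificates also cover search. Suppose each leaf $\rho$ of a search tree has a certificate $J_\rho$ of $F[\rho]\ge\beta$. Then the clauses $(D_\rho\vee C,w)$, for $(C,w)\in J_\rho$, form a certificate of $F\ge\beta$. Its size is at most $\sum_\rho|J_\rho|$.

### 2.3 Proofs with hardening

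Our lower bounds with hardening hold for a more liberal notion than Definition 1.

**Definition 6.** A *hardening sequence* for $(F,\top)$ consists of distinct clauses $C_1,\dots,C_t$ and formulas $G_1,\dots,G_t$ over the variables of $F$ such that:

1. $G_i(x)=F(x)$ whenever $x$ satisfies $C_1,\dots,C_{i-1}$;
2. the subclauses of $C_i$ have total weight at least $\top$ in $G_i$;
3. no assignment satisfies all of $C_1,\dots,C_t$.

Its *size* is the number of distinct clauses among all the $C_i$ and $G_i$.

A refutation of length $s$ gives a hardening sequence of size at most $|F|+2s$: record the soft formula at each hardening step. Clauses implied by earlier hard clauses need not be listed, so ordinary resolution and clause learning are free.

**Remark 7.** The search algorithm Max-DPLL of [1], with or without learning and restarts, also produces a hardening sequence for the final value of $\top$. Suppose it hardens $C$ at a node $\rho$ whose soft formula is $G$. Closing the node is the case $C=\Box$. Append $D_\rho\vee C$ to the sequence. The associated formula has the clauses $(D_\rho\vee A,w)$ for $(A,w)\in G$. It also has the pieces of $F$ that lie outside $\rho$, obtained by splitting along $D_\rho$. This adds at most $|G|+n|F|+1$ clauses.

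The two notions are linked by restrictions.

**Lemma 8.** *In a hardening sequence, suppose that $\rho$ satisfies $C_1,\dots,C_{i-1}$ and falsifies $C_i$. Then $F[\rho]\ge\top$ has a certificate whose clauses all occur in $G_i[\rho]$.*

**Proof.** By condition 1, $G_i[\rho]$ and $F[\rho]$ have the same cost function. By condition 2, $\Box$ has weight at least $\top$ in $G_i[\rho]$. Subtract $\top$ from that weight. ∎

Applied to complete assignments, the lemma shows that hardening sequences are sound.

## 3 Hardening versus Exhaustive Search

### 3.1 The instances

Take $r\ge3$ disjoint blocks $B_1,\dots,B_r$ of $b$ variables each, and let $n=rb$. Fix a function $u:\{0,1\}^b\to\mathbb Z$, and let $u_j$ be its value on block $j$. For every integer $s$ we write $\binom s2=s(s-1)/2$, which is nonnegative.

Our instances are sums of formulas $P_j$ on $B_j$ and $P_{jk}$ on $B_j\cup B_k$, one for each block and one for each unordered pair of blocks. Their costs are
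$$P_j=c_1-\lambda u_j,\qquad P_{jk}=c_2+\lambda\binom{u_j+u_k}{2}.$$
We use two choices.

*The counting instance.* Here $b$ is even and $u(\alpha)$ is the number of ones in $\alpha$ minus $b/2$.

- $P_j$ contains $(x,2)$ for each $x\in B_j$.
- $P_{jk}$ contains $(x,1)$ for each $x\in B_j\cup B_k$. It also contains $(x\vee y,1)$ and $(\bar x\vee\bar y,1)$ for each pair of distinct variables of $B_j\cup B_k$.

The cost of $P_j$ is $b-2u_j$. With $s=u_j+u_k$, the cost of $P_{jk}$ is
$$(b-s)+\binom{b-s}2+\binom{b+s}2=b^2+2\binom s2 .$$
So $c_1=b$, $c_2=b^2$ and $\lambda=2$. The sum is a Max-2-SAT formula with integer weights at most $r+1$.

*The parity instance.* Here $u(\alpha)\in\{0,1\}$ is the parity of $\alpha$. The formula $P_j$ is the table of $1-u_j$, and $P_{jk}$ is the table of $u_ju_k$. So $c_1=1$, $c_2=0$ and $\lambda=1$. All weights are $1$. The case $b=1$ is Example 2.

In both cases let $F$ be the sum, and put $\top=rc_1+\binom r2c_2-\lambda$. Then
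$$F=\top+\lambda\,\varphi(u_1,\dots,u_r),\qquad \varphi=1-\sum_ju_j+\sum_{j<k}\binom{u_j+u_k}2. \tag{1}$$
The polynomial $\varphi$ equals $1$ at the zero vector and $0$ at each unit vector. In particular, some assignment has cost $\top$.

### 3.2 The separation

With hardening, it is easy to prove that $\top$ is the optimal cost.

**Lemma 9.** *For both instances, $(F,\top)$ has a refutation of length $O(r^29^b)$. It uses integer weights, clauses of size at most $2b$, and at most $r2^b$ hardening steps.*

**Proof.** Every replacement below is an application of Lemma 3 to at most $2b$ variables.

*Phase 1.* Replace each $P_{jk}$ by $(\Box,c_2)$ and the table $R_{jk}$ of $\lambda\binom{u_j+u_k}2$. Now $\Box$ has weight $\binom r2c_2$.

*Phase 2.* Do the following for each block $i$. For $j\ne i$, the cost of $P_j+R_{ij}$ is
$$c_1-\lambda u_j+\lambda\binom{u_i+u_j}2=c_1+\lambda(u_i-1)+\lambda\binom{u_i+u_j-1}2 .$$
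For an assignment $\alpha$ to $B_i$, let $\mu(\alpha)$ be the minimum of this cost over the assignments to $B_j$. Then $\mu(\alpha)\ge0$, since it is a cost, and $\mu(\alpha)\ge c_1+\lambda(u(\alpha)-1)$.

For every $j\neq i$, replace $P_j+R_{ij}$ by the table of $\mu$ on $B_i$ and the table of the nonnegative remainder on $B_i\cup B_j$. Replace $P_i$ by its table. If $a=u(\alpha)\ge1$, the weight of $D_\alpha$ is now at least
$$(r-1)\bigl(c_1+\lambda(a-1)\bigr)+c_1-\lambda a=rc_1-\lambda+\lambda(r-2)(a-1)\ \ge\ rc_1-\lambda .$$
Together with the weight of $\Box$, this reaches $\top$. Harden every such $D_\alpha$. Then undo the replacements made for block $i$.

*Phase 3.* The hard clauses now force $u_j\le0$ for every $j$. Hence each $P_j$ can be replaced by $(\Box,c_1)$ and the table of $\lambda\max(-u_j,0)$. The weight of $\Box$ becomes $\top+\lambda$, and $\Box$ is hardened.

There are $O(r^2)$ replacements and at most $r(2^b-1)+1$ hardening steps. ∎

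Without hardening, a separate clause is needed for every assignment on which all the $u_j$ vanish.

**Lemma 10.** *For both instances, every certificate of $F\ge\beta$ with $\beta>\top-\lambda/n$ has size at least $|u^{-1}(0)|^r$.*

**Proof.** Let $J$ be such a certificate, and put $\delta=\top-\beta$. Since the cost $\top$ is attained, $0\le\delta<\lambda/n$.

Define the *base* of a clause as the assignment that falsifies it and gives value $0$ to all other variables. We claim that every assignment $y$ with $u_1=\dots=u_r=0$ is the base of some clause of $J$. This proves the lemma, because each clause has only one base.

Suppose the claim fails for $y$. Let $U$ be the set of assignments obtained from $y$ by changing a single $0$ to $1$. Every clause of $J$ falsified by $y$ omits a variable on which $y$ is $0$, so it is also falsified by a member of $U$. Therefore
$$J(y)\le\sum_{z\in U}J(z).$$
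In both instances, $(u_1,\dots,u_r)$ is a unit vector at each $z\in U$. By (1), $J(z)=\delta$ and $J(y)=\delta+\lambda$. Hence $\lambda\le n\delta$, a contradiction. ∎

**Theorem 11.** *Each of the following holds for infinitely many $n$, for a Max-2-SAT formula on $n$ variables with integer weights at most $n$ and optimal cost $\top$.*

1. *There is a refutation of length $O(n^6)$, but every certificate of the bound $\top$ has size at least $2^{\,n-O(n\log\log n/\log n)}$.*
2. *For any fixed $0<\varepsilon<1$, there is a refutation of length $O(n^2)$ with clauses of constant size, but every certificate of the bound $\top$ has size at least $(2-\varepsilon)^n$.*

*The lower bounds also hold for the total size of the certificates at the leaves of any search tree.*

**Proof.** Use the counting instance. Lemma 10 gives the lower bound
$$\binom b{b/2}^r\ge\bigl(2^b/\sqrt{2b}\bigr)^r=2^{\,n-n\log(2b)/(2b)} .$$
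For the first claim take $b=2\lceil(\log r)/2\rceil$, so that $9^b=O(r^4)$. For the second take a large even constant $b$. Lemma 9 gives the refutations, and Remark 5 gives the statement about search. ∎

Rounding does not remove the gap. After multiplying all weights by $n$, Lemma 10 applies to every bound that exceeds the optimal cost minus $1$.

**Remark 12.** Lemma 9 only hardens a clause on the basis of its own weight and that of $\Box$. This is the special case implemented in the solver of [1]. The refutation can also be read as search with learning: assign block $i$, reach the bound $\top$ by solving subformulas on at most $2b$ variables, record the nogood, and restart.

## 4 Eliminating Hardening

Theorem 11 falls short of $2^n$ by a small term in the exponent. We now show that such a term is unavoidable. The tool is a version for ordered clause lists of the known bounds on the decision-tree size of CNF formulas [12].

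**Lemma 13.** *Let $C_1,\dots,C_t$, with $t\ge2$, be an unsatisfiable list of clauses on $n$ variables. There is a search tree with at most $3\cdot2^{\,n-n/(96\log t)}$ leaves in which every leaf falsifies the first clause that it does not satisfy.*

The proof is given in Appendix A.

**Theorem 14.** *Suppose that $(F,\top)$ has $n$ variables and a refutation of length $s$ with at most $t$ hardening steps, where $t\ge2$. Then there is a search tree with at most $3\cdot2^{\,n-n/(96\log t)}$ leaves such that, at each leaf $\rho$, at most $s$ neighborhood steps derive $(\Box,\top)$ from $F[\rho]$. In particular, $F\ge\top$ has a certificate of size at most*
$$3\,(|F|+2s)\,2^{\,n-n/(96\log t)} .$$

**Proof.** Apply Lemma 13 to the hardened clauses in their order, padding the list with copies of $\Box$ if necessary. Let $\rho$ be a leaf, and let $C_i$ be the first clause that it does not satisfy. Restrict by $\rho$ the part of the refutation that precedes the hardening of $C_i$.

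All hard clauses in that part are satisfied by $\rho$, so its absorption and hardening steps disappear. Each neighborhood step either remains a neighborhood step or has no effect. Since $\rho$ falsifies $C_i$, the last restricted formula gives weight at least $\top$ to $\Box$. It has at most $|F|+2s$ clauses, and Remark 5 applies. ∎

The parity instance shows that the saving $n/\log t$ cannot be improved by more than a constant factor.

**Proposition 15.** *Let $3\le r\le2^b$, $n=rb$ and $t=4^b$. The parity instance has at most $t^2$ clauses and a refutation of length $O(t^3)$ with at most $t$ hardening steps. Every certificate of its optimal cost has size at least $2^{\,n-2n/\log t}$.*

**Proof.** There are at most $r^24^b\le t^2$ clauses. Lemma 9 gives length $O(36^b)$ and at most $r2^b\le t$ hardening steps. Lemma 10 gives the bound $2^{(b-1)r}=2^{\,n-n/b}$. ∎

When $\log t=o(\sqrt n)$, factors polynomial in $t$ are negligible compared with the saving. For these parameters the worst-case certificate size is thus $2^{\,n-\Theta(n/\log t)}$.

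## 5 Disjoint Copies

Let $F^M$ be the union of $M$ copies of $F$ on disjoint sets of variables. Its optimal cost is $M$ times that of $F$. A refutation of $(F^M,M\top)$ cannot simply treat the copies one at a time, because every hardening step has to reach the global bound.

### 5.1 A few copies

The next theorem determines the resulting loss up to one unit in the exponent.

**Theorem 16.** *Let $F$ be the counting instance with $b=2$ and $n=2r$, and let $\top$ be its optimal cost. Let $M\ge1$ and $r\ge\max(3,M^3+1)$.*

1. *$(F^M,M\top)$ has a refutation of length $O(M^2(r+1)^{M+1})$.*
2. *Every hardening sequence for $(F^M,M\top)$ has size at least $\bigl(\tfrac12\lfloor r/(M^3+1)\rfloor\bigr)^M$.*

*In particular, for fixed $M$ the minimum size lies between $\Omega(n^M)$ and $O(n^{M+1})$.*

**Proof.** *Upper bound.* For $b=2$, Phase 2 of Lemma 9 hardens one clause per block, namely the clause that forbids two ones. Call it $K^m_j$ for block $j$ of copy $m$, and put $K^m_{r+1}=\Box$.

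Run Phase 1 in every copy. Then go through the tuples $(i_1,\dots,i_M)\in\{1,\dots,r+1\}^M$ in lexicographic order. For each tuple, let $D=\bigvee_mK^m_{i_m}$. Every copy $m$ can contribute weight $\top$ to subclauses of $D$:

- If $i_m\le r$, make the replacements of Phase 2 for block $i_m$.
- If $i_m=r+1$, then $D$ has no variable of copy $m$, and the clauses $D\vee K^m_j$ for $j\le r$ are already hard. Split the $2r$ unit clauses of the formulas $P_j$ along the literals of $D$. Make the replacements of Phase 3 with $D$ appended to every clause involved. This puts weight $rc_1$ on $D$, in addition to the weight $\binom r2c_2$ on $\Box$.

Harden $D$ and undo these changes. Since $|D|\le2M$, each tuple takes $O(M^2r)$ steps. The last tuple hardens $\Box$.

*Lower bound.* Put $k=M^3+1$ and $g=\lfloor r/k\rfloor$. We may assume $g>2$. In each copy, form $k$ disjoint groups of $g$ blocks.

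Choose a random partial assignment $\rho$ as follows. First give every block the value $(0,1)$ or $(1,0)$, uniformly and independently. Then choose a uniformly random block in each group and unassign its variable of value $0$. Call that variable *free*. In the chosen block, $u_j$ equals the free variable. In all other blocks, $u_j=0$.

Fix a clause $C$. For a group $\Gamma$, define $X_\Gamma$ by three cases:

- $X_\Gamma=0$ if $\rho$ satisfies a literal of $C$ in $\Gamma$;
- otherwise, $X_\Gamma=g/2$ if $C$ mentions the free variable of $\Gamma$;
- otherwise, $X_\Gamma=1$.

Suppose $C$ mentions $h\ge1$ blocks of $\Gamma$. The second case has probability at most $(h/g)2^{1-h}\le1/g$. The third has probability at most $1/2$, since each literal is initially true with probability $1/2$. So $\mathbb E X_\Gamma\le1$, and this also holds for $h=0$.

The $X_\Gamma$ are independent. By Markov's inequality for their product, the probability that $C$ is not satisfied and has at least $M$ free variables is at most $(2/g)^M$.

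Suppose a hardening sequence has size less than $(g/2)^M$. Then for some $\rho$, each of its clauses is satisfied or has fewer than $M$ free variables. Let $C_i$ be the first hardened clause not satisfied by $\rho$. Some copy, say the last, contains no free variable of $C_i$. Extend $\rho$ to all the other copies by falsifying $C_i$ and setting their remaining free variables to $0$.

A copy in which $s$ free variables receive value $1$ has $\varphi=1-s+\binom s2\le1+s^2$. These numbers $s$ sum to at most $M-1$. Hence the sum $e$ of the values of $\varphi$ on the first $M-1$ copies satisfies
$$e\le(M-1)+(M-1)^2\le M^2-1 .$$

Let $z\in\{0,1\}^k$ be the free variables of the last copy. By Lemma 8 and (1), there is a formula $J$, with clauses of size less than $M$, such that
$$J(z)=2\bigl(e+\varphi(z,0,\dots,0)\bigr).$$
A clause of $J$ falsified by the zero vector is falsified by at least $k-M$ of the $k$ unit vectors. Comparing costs gives $(k-M)(e+1)\le ke$. Thus $k\le M(e+1)\le M^3$, a contradiction. ∎

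### 5.2 Many copies

With more copies, the same obstacle appears for every formula. We first note that certificates gain nothing from treating copies together. The proof is the usual product of dual solutions.

**Lemma 17.** *If $F^m\ge m\theta$ has a certificate of size $S$, then for every $\theta'\le\theta$ the bound $F\ge\theta'$ has a certificate of size at most $S+1$.*

**Proof.** Let $J$ be the given certificate. Let $\mathcal C_j$ consist of $\Box$ and, for each clause of $J$, its subclause on copy $j$. It suffices to show that, for some $j$, the function $F-\theta$ is a nonnegative combination of the $[C]$ with $C\in\mathcal C_j$.

Suppose not. For each $j$, Farkas' lemma gives a linear functional $L_j$ on functions of copy $j$ with $L_j([C])\ge0$ for all $C\in\mathcal C_j$, and $L_j(F-\theta)<0$. Since $\Box\in\mathcal C_j$, we have $L_j(1)\ge0$. After adding a small positive multiple of a point evaluation and rescaling, we may assume $L_j(1)=1$.

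Let $L=L_1\otimes\dots\otimes L_m$. Each $[C]$ factors over the copies, so $L(J)\ge0$. But $L(J)=\sum_jL_j(F-\theta)<0$, a contradiction. ∎

**Theorem 18.** *Let $F$ be any formula whose cost never exceeds $B$, and let $0<\gamma<\beta$. Suppose that $(F^M,M\beta)$ has a hardening sequence with $t$ hardened clauses, in which every $G_i$ has at most $S$ clauses. If*
$$M\ge16\,(B/\gamma)^2\ln(3t),$$
*then $F\ge\beta-\gamma$ has a certificate of size at most $S+1$.*

**Proof.** Soundness gives $\beta\le B$, so $p=\gamma/(4B)$ is less than $1/4$. Select each copy independently with probability $p$, and assign the selected copies uniformly at random. Call the result $\rho$.

A clause that mentions more than $2pM$ copies fails to be satisfied with probability at most
$$(1-p/2)^{2pM}\le e^{-p^2M}\le1/(3t).$$
By Markov's inequality, more than $2pM$ copies are selected with probability at most $1/2$. So there is a $\rho$ that assigns at most $2pM$ copies and satisfies every $C_i$ that mentions more than $2pM$ copies.

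Let $C_i$ be the first clause not satisfied by $\rho$. Extend $\rho$ to all variables of the copies mentioned by $C_i$, in a way that falsifies $C_i$. At most $4pM<M$ copies are now assigned, and their total cost $c$ is at most $4pMB=\gamma M$.

Let $m\ge1$ be the number of unassigned copies. By Lemma 8, the bound $F^m\ge M\beta-c$ has a certificate of size at most $S$. Since $(M\beta-c)/m\ge\beta-\gamma$, Lemma 17 completes the proof. ∎

So certificate lower bounds that tolerate a small error extend to the whole framework. In particular, polynomially many copies cancel the speed-up of Theorem 11.

**Corollary 19.** *Let $F$ be a counting instance with optimal cost $\top$, and let $M=64n^7$. Every hardening sequence for $(F^M,M\top)$ has size at least $\binom b{b/2}^r-1$.*

*Consequently, for infinitely many $w$ there are weighted Max-2-SAT instances of induced width $w$ and size polynomial in $w$ for which every hardening sequence that proves optimality has size at least $2^w/w^{3/2}$.*

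**Proof.** We may assume that the size is below $2^n$, so that $\ln(3t)\le n$. The total weight of $F$ is $2n+2r(r-1)b^2\le2n^2$. Apply Theorem 18 with $B=2n^2$, $\beta=\top$ and $\gamma=1/n$, and then apply Lemma 10.

For the second claim take $r=3$. The interaction graph is a disjoint union of cliques on $n$ vertices, so $w=n-1$. Since $2b\le w$, we have $\binom b{b/2}^3\ge2^{w+1}/w^{3/2}$. ∎

The source paper closes by asking whether resolution can describe lower bounds obtained by temporarily setting $\top=1$ and running unit propagation. Unit propagation conflicts were later converted into Max-RES steps in [14]. Our last result shows that no polynomial conversion exists when ordinary resolution takes the place of unit propagation, even if hardening is available.

We use Theorem 1 of [5]. It gives CNF formulas $\Phi$ on $n$ variables that have constant-width resolution refutations, while every Sherali–Adams refutation of degree $n^{o(1)}$ needs coefficients of magnitude $\exp(n^{\Omega(1)})$. In our notation, a Sherali–Adams refutation is an identity $\sum_{C\in\Phi}p_C\,[C]=1+J$ on Boolean assignments, where the $p_C$ are polynomials and $J$ is a formula.

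**Corollary 20.** *There are unit-weight formulas $\Psi$ on $2n$ variables, with polynomial-size resolution refutations, and numbers $M=n^{O(1)}$, such that the instances $(\Psi^M,M)$ have no hardening sequences of size $2^{n^{o(1)}}$.*

**Proof.** Keep only the clauses of $\Phi$ used in its refutation, so that $\Phi$ has constant width and polynomial size. Replace each variable by the parity of two new variables, and each clause $C$ by the table of the resulting function $[C]$. This gives $\Psi$. It still has a constant-width, and hence polynomial-size, resolution refutation.

Let $B=|\Phi|$ and $M=64B^2n$. Suppose there are hardening sequences of size $S=2^{n^{o(1)}}$. For large $n$, Theorem 18 with $\beta=1$ and $\gamma=1/2$ gives a certificate of $\Psi\ge1/2$ of size at most $S+1$.

In each pair of variables, choose one at random and give it a random value. A clause that mentions $d$ pairs survives with probability at most $(3/4)^d$. So some choice leaves only clauses of size $O(\log S)$ in the certificate.

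After renaming literals we obtain an identity $2\Phi=1+2J$ of degree $n^{o(1)}$. No weight in $J$ exceeds $B$, so all coefficients have magnitude $2^{n^{o(1)}}$, even after expansion into monomials. This contradicts the cited theorem. ∎

## 6 Conclusions and Future Work

When weight can be moved in both directions, hardening can turn a Max-2-SAT instance that needs almost $2^n$ clauses into one with a polynomial proof. Theorem 14 shows that little more is possible. The weakness of the rule is its single global upper bound, which prevents it from adding the bounds of independent subproblems efficiently.

Giving each subformula its own $\top$ makes the instances of Theorem 16 and Corollary 20 easy, so it strictly strengthens the framework. Our lower bounds do not apply to solvers that do this, or to solvers that introduce new variables.

Three questions remain open.

- For Max-2-SAT instances with polynomial refutations, the worst-case saving in the exponent of the certificate size lies between $\Omega(n/\log n)$ and $O(n\log\log n/\log n)$. Which is correct?
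- Does a separation as large as Theorem 11 hold for pure inference without splitting?
- Are there Max-2-SAT instances on $n$ variables whose refutations need length $2^{n-o(n)}$ even with hardening? Corollary 19 gives base $2$ only in terms of the induced width.

## Appendix A. Proof of Lemma 13

We use Razborov's encoding proof [11] of Håstad's switching lemma [10]. Rossman [12] proved a switching lemma in which, as here, the logarithm of the number of clauses replaces their width.

Put $K=\lceil3\log t\rceil\le4\log t$ and $q=1/(24K)$. For a partial assignment $\rho$, define a tree $T(\rho)$ as follows. Take the first clause not satisfied by the current assignment. If it is falsified, stop. Otherwise branch on all its unassigned variables, which we call a *stage*, and repeat. Let $\ell(\rho)$ be the number of leaves of $T(\rho)$.

Let a random $\rho$ leave each variable unassigned with probability $q$, and otherwise give it a uniform value, independently for each variable. We claim that
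$$\mathbb E\,\ell(\rho)\le3. \tag{2}$$

The expectation is the sum of $\Pr[\rho]$ over all pairs $(\rho,\pi)$, where $\pi$ is a root-to-leaf path of $T(\rho)$. Paths with no stage contribute at most $1$.

Consider a path with $d\ge1$ stages, on the distinct clauses $A_1,\dots,A_d$. Let $V_s\ne\emptyset$ be the set of variables assigned in stage $s$. Let $W_s\supseteq V_s$ be the set of variables of $A_s$ that occur in none of $A_1,\dots,A_{s-1}$. The variables of $W_s\setminus V_s$ are assigned by $\rho$, which falsifies their literals in $A_s$. Put $v=\sum_s|V_s|\ge d$ and $w=\sum_s|W_s|$.

Form a word of length $w$ by listing $W_1,\dots,W_d$, each in the order of the variables. Write the value given by $\pi$ for a variable of some $V_s$, and a blank for any other variable. The word has exactly $v$ digits. We fix $v\ge1$ and distinguish two cases.

*Case $w\le Kv$.* Pad the word with blanks to length $Kv$. Let $\rho^*$ extend $\rho$ by assigning each $V_s$ so as to falsify its literals in $A_s$.

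The padded word and $\rho^*$ determine $(\rho,\pi)$. Indeed, suppose the first $s-1$ stages are known. In $\rho^*$, overwrite $V_1,\dots,V_{s-1}$ with their values in $\pi$. The result satisfies all clauses before $A_s$ and falsifies $A_s$, which identifies $A_s$ and $W_s$. The next $|W_s|$ symbols give $V_s$ and its values in $\pi$. Decoding ends when no digit remains.

There are at most $\binom{Kv}v2^v\le(2eK)^v$ padded words, and $\Pr[\rho]=\Pr[\rho^*]\,(2q/(1-q))^v$. Since $q\le1/72$, this case contributes at most
$$\Bigl(\frac{4eKq}{1-q}\Bigr)^v\le2^{-v}.$$

*Case $w>Kv$.* The sequence $A_1,\dots,A_d$ and the word determine $\pi$ and the restriction of $\rho$ to $\bigcup_sW_s$. That restriction has probability
$$q^v\Bigl(\frac{1-q}2\Bigr)^{w-v}\le(2q)^v2^{-w}.$$
There are at most $t^v$ sequences, since each can be padded to length $v$ by repeating its last clause. A sequence determines $w$. The inequality $\binom wv2^{-v}\le(3/2)^w$ shows that it admits at most $\binom wv2^v\le4^v(3/2)^w$ words. Since $t(3/4)^K\le1$, this case contributes at most
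$$\bigl(8q\,t\,(3/4)^K\bigr)^v\le2^{-v}.$$

Summing both cases over $v\ge1$ proves (2).

Finally, choose a set $I$ of variables by including each one independently with probability $p=2q/(1+q)$. Branch on all variables outside $I$, and attach $T(\rho)$ below each resulting assignment $\rho$. Every leaf of this tree has the required property.

Write $I(\rho)$ for the set of variables left unassigned by $\rho$. We have $p=\frac2{1+q}\cdot q$ and $1-p=\frac2{1+q}\cdot\frac{1-q}2$. So the expected number of leaves is
$$\sum_\rho p^{|I(\rho)|}(1-p)^{n-|I(\rho)|}\,\ell(\rho)=\Bigl(\frac2{1+q}\Bigr)^n\,\mathbb E\,\ell(\rho)\le3\cdot2^{\,n-qn},$$
where we used $1+q\ge2^q$. Since $q\ge1/(96\log t)$, some choice of $I$ gives the desired tree. ∎
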